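\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[english]{babel}

\newcommand{\R}{{\mathbb R}}
\newcommand{\Z}{{\mathbb Z}}
\newcommand{\EE}{{\mathbb E}}
\newcommand{\PP}{{\mathbb P}}
\newcommand{\sC}{{\cal C}}
\newcommand{\sH}{{\cal H}}
\newcommand{\eps}{\varepsilon}
\newcommand{\hl}{\widehat{\lambda}}
\newcommand{\Piv}{{\rm Piv}}
\newcommand{\Var}{{\rm Var}}
\newtheorem{defn}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{res}{Lemma}
\newtheorem{cor}{Corollary}

\renewenvironment{proof}[1][Proof]{\noindent{\bf #1:} }{\hfill $\square$ \\}

\begin{document}
\thispagestyle{empty}
\begin{center}
{\Large \sc
Percolation and Cluster Recovery for the Planar\\[.05in]
Delaunay Tessellation Field Estimator}\\[.4in]
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{verse}
{\footnotesize
\noindent
{\bf Abstract}\\
\noindent
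The Delaunay tessellation field estimator is pointwise inconsistent, yet its
level sets are used to detect clusters and voids. We justify this practice for
the linearly interpolated estimator and Poisson processes in the plane. In the
stationary case, the level sets have a sharp percolation transition at a
universal multiple $u_c$ of the intensity. For a continuous positive intensity
function, under infill asymptotics and away from the border of the window, they
recover the true hierarchy of clusters and voids once small components are
discarded, with all levels multiplied by $u_c$. The proof needs neither
monotonicity in the point pattern nor a correlation inequality.\\[0.2in]

\noindent
{\em Keywords \& Phrases:}
cluster tree, contiguous Voronoi cell, Delaunay tessellation field estimator,
level set, percolation, Poisson point process, sharp threshold.

\noindent
{\em 2020 Mathematics Subject Classification:}
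60D05, 60G55, 60K35, 62M30.
}
\end{verse}

\section{Preliminaries and notation}

Unless stated otherwise, a {\em pattern\/} is a locally finite set
$\varphi\subset\R^2$ whose convex hull is the plane. Its points are called
{\em sites\/}. We write $b(x,r)$ for an open disc and $|\cdot|$ for area. A disc
is {\em empty\/} if its interior contains no site, and $\varphi$ is
{\em non-degenerate\/} if no empty disc has four sites on its boundary. In that
case the triangles of sites with an empty circumdisc form the {\em Delaunay
tessellation\/}, which is dual to the Voronoi tessellation. Adjacency, paths and
circuits refer to the Delaunay edges, and paths and circuits are self-avoiding.
The {\em contiguous Voronoi cell\/} $W(x)$ of a site $x$ is the union of the
triangles with vertex $x$. For $\gamma\subset\varphi$, let $F(\gamma)$ be the
union of the closed circumdiscs of the triangles having a vertex in $\gamma$.

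Throughout, $\Phi$ is a Poisson process of unit intensity on $\R^2$, and $C,c$
are positive constants that may change from line to line. Null sets of
degenerate patterns are ignored. We use the following standard facts.

\begin{itemize}
\item[(P1)] Inserting or deleting points outside $F(\gamma)$ changes no triangle
with a vertex in $\gamma$.

\item[(P2)] Call $\varphi$ {\em $w$-dense\/} on $U$ if $b(y,w)$ contains a site
for every $y\in U$. If this holds on the closure of $b(x,w)$, every closed empty
disc containing $x$ has radius less than $w$. The probability that $\Phi$ is not
$w$-dense on a given set of diameter $r$ is at most $C(1+r/w)^2e^{-w^2}$.

\item[(P3)] Colour the sites black and white, and let $o$ be interior to a
triangle. Then either a white circuit surrounds $o$, or an infinite black path
starts at a vertex of that triangle, but not both.

\item[(P4)] The sites whose Voronoi cells are successively met by a curve form a
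walk along Delaunay edges.

\item[(P5)] A site or bond process on $\Z^2$ with a given finite range of
dependence and marginals close enough to one dominates an independent process of
density close to one \cite{LSS}. By the Peierls argument, it then fails to cross
a rectangle of length $k\geq1$ and width $l$ with probability at most
$Cke^{-cl}$, and it joins the origin to infinity with probability close to one.
\end{itemize}

We also need two general inequalities. The first bounds the price of a local
modification.

\begin{res}
\label{l:mecke}
Let $1\leq k\leq N$ with $N\geq2$, let $U$ be a Borel set with $|U|\leq N$, and
let $E,E'$ be events. Suppose that every $\varphi\in E$ has at most $N$ sites in
$U$. Suppose also that, after deleting at most $k$ suitable sites in $U$, there
is for some $j\leq k$ a set of tuples in $U^j$, of measure at least $\mu$, whose
insertion yields a pattern in $E'$. Then
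\[
\PP(E\mid\Phi\setminus U)\leq \mu^{-1}(2N)^{4k}\,\PP(E'\mid\Phi\setminus U).
\]
\end{res}

\begin{proof}
We may assume that patterns in $E'$ have at most $2N$ sites in $U$. Condition on
$\Phi\setminus U$. Two applications of the multivariate Mecke formula \cite{LP}
give, with $\bf x$ ranging over $i$-tuples of distinct sites in $U$,
\[
\EE\sum_{\bf x}\int_{U^j}1\{(\Phi\setminus{\bf x})\cup{\bf y}\in E'\}\,d{\bf y}
=|U|^i\int_{U^j}\PP(\Phi\cup{\bf y}\in E')\,d{\bf y}\leq N^i(2N)^j\,\PP(E').
\]
The sum of the left hand side over $i,j\leq k$ is at least $\mu\,\PP(E)$.
\end{proof}

The second is a real-valued form of the influence inequality of Bourgain et al.\
\cite{BKKKL}, proved by their sorting argument.

\begin{res}
\label{l:var}
Let $G$ be a $[0,1]$-valued function of countably many independent variables with
values in Polish spaces. Let $a_i$ be the expectation of the essential
oscillation of $G$ in the $i$-th variable, the others being fixed. Then
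$\Var(G)\leq C\sum_i a_i/\log(e/\sup_i a_i)$.
\end{res}

\begin{proof}
We may take the variables uniform on $[0,1]$. Conditioning on finitely many
binary digits of finitely many variables increases no $a_i$. By martingale
convergence, it thus suffices to treat functions on $\{1,\dots,2^k\}^N$.

Sort the values of $G$ along all lines in the first direction, then in the
second, and so on. The result is monotone and has the same law. Sorting increases
no $a_i$. Indeed, by integration over level sets it is enough to check this for a
$0$--$1$ matrix. There the number of non-constant columns is the size of the
union of the rows minus that of their intersection, which for given row sizes is
least when the rows are nested.

For monotone $G$, the change $\Delta_{ij}$ caused by flipping the $j$-th digit of
the $i$-th variable satisfies
$\|\Delta_{ij}\|_2^2\leq\|\Delta_{ij}\|_1\leq2^{1-j}a_i$. Now apply Talagrand's
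inequality for the uniform measure on the discrete cube \cite{Tal},
\[
\Var(G)\leq C\sum_{i,j}
\frac{\|\Delta_{ij}\|_2^2}{\log(e\|\Delta_{ij}\|_2/\|\Delta_{ij}\|_1)},
\]
and note that each term is increasing in $\|\Delta_{ij}\|_2$.
\end{proof}

\section{The estimator and its level sets}

We study the estimator in the form given by Schaap and Van de Weygaert \cite{SW}.

\begin{defn}
The Delaunay tessellation field estimator (DTFE) is the function $\hl$ that
equals $3/|W(x)|$ at each site $x$ and is affine on each Delaunay triangle. For a
finite pattern it is set to zero outside the convex hull.
\end{defn}

Van Lieshout \cite{Lies} analysed the moments of the variant that averages the
three vertex values. For stationary Poisson processes she found the variance to
be a constant multiple of the squared intensity. The same obstruction is present
here, since by scaling the law of $\hl(0)/\lambda$ does not depend on the
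intensity $\lambda$. In applications, however, the interest often lies in the
connected components of the level sets, which serve to identify clusters,
filaments and voids \cite{PWJ,Sous}. Related procedures based on Voronoi cells go
back to Ebeling and Wiedenmann \cite{EW}, and simulations for Poisson patterns
are reported by Busch and White \cite{BW}. Our aim is to show that, in the plane,
these components carry the correct information in spite of the noise.

\begin{thm}
\label{t:sharp}
There is a constant $u_c\in(0,\infty)$ such that the following holds for the DTFE
of a stationary Poisson process on $\R^2$ of any intensity $\lambda>0$.
\begin{itemize}
\item[(a)] If $0<u<u_c$, then $\{\hl\geq u\lambda\}$ almost surely has exactly one
unbounded component. The probability that $\{\hl\leq u\lambda\}$ contains a curve
from $b(0,\lambda^{-1/2})$ to $\partial b(0,r\lambda^{-1/2})$ is at most
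$Ce^{-cr}$, where $C$ and $c$ depend only on $u$.
\item[(b)] If $u>u_c$, the same is true with the two sets interchanged.
\end{itemize}
\end{thm}

Because a single threshold governs both sets, the noise affects large scale
connectivity only through the factor $u_c$.

\begin{thm}
\label{t:tree}
Let $A\subset\R^2$ be bounded, open and convex, let $f:A\to(0,\infty)$ be
continuous and integrable, and let $\hl_n$ be the DTFE of a Poisson process on
$A$ with intensity function $nf$. Take all level sets within a fixed closed
rectangle $K\subset A$. Let $\delta_n\to0$ with $\delta_n\sqrt n/\log n\to\infty$,
and call a set large if its diameter is at least $\delta_n$. For every $\eps>0$,
with probability tending to one, the following hold for all $u>0$.
\begin{itemize}
\item[(a)] Every large component of $\{\hl_n\geq nu\}$ is contained in
$\{u_cf\geq u-\eps\}$.
\item[(b)] For every component $Z$ of $\{u_cf\geq u+\eps\}$, exactly one large
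component of $\{\hl_n\geq nu\}$ is at distance less than $\delta_n$ from $Z$. It
is at distance less than $\delta_n$ from every point of $Z$.
\end{itemize}
The same is true for $\{\hl_n\leq nu\}$, with $\{u_cf\leq u+\eps\}$ in (a) and
$\{u_cf\leq u-\eps\}$ in (b).
\end{thm}

Some comments on earlier work follow. Percolation was connected with single
linkage clustering by Hartigan \cite{Hart} and Penrose \cite{Pen}. There, adding
points can only create connections. The consistent cluster tree estimators of
Chaudhuri et al.\ \cite{CDKL} average the noise away over a growing number of
neighbours. Sharp transitions for Poisson--Voronoi tessellations are known when
the cells are coloured independently \cite{BR,DRT}. In our model the colours are
determined by the geometry. An extra point may shrink some contiguous Voronoi
cells and enlarge others, and we have no correlation inequality. The closest
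precedent is the work of Muirhead, Rivera and Vanneuville \cite{MRV} on planar
Gaussian fields without positive association. From it we take the idea of
replacing correlation inequalities by sharp thresholds. Their thresholds come
from the Gaussian structure, which is absent here.

The main step is Theorem~\ref{t:russo}, which bounds the influence of the pattern
by the derivative with respect to the level. Like the argument of Aizenman and
Grimmett \cite{AG}, it proceeds by local modification. The difficulty is that
$|W(x)|$ jumps whenever a Delaunay edge flips, so that a modification tends to
destroy the very paths it should extend. Section~\ref{S:local} gives
constructions that avoid this.

\section{Local modifications of a pattern}
\label{S:local}

Fix a finite set $T\subset(0,\infty)$. In this section and the next, constants
depend only on $T$ unless indicated.

\begin{defn}
A profile is a function $\tau:\R^2\to T$ that is constant on each square
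$Q_z=z+[-1/2,1/2)^2$, $z\in\Z^2$. A site $x$ is high if $|W(x)|\leq\tau(x)$ and
low otherwise. It is $h$-marginal if $\tau(x)<|W(x)|\leq(1+h)\tau(x)$. Given a
base point $o$, let $\sC(\tau)$ be the event that a circuit of high sites
surrounds $o$.
\end{defn}

Call a finite set {\em $\sigma$-generic\/} if, for all distinct points
$x_1,\dots,x_4$ in it, the numbers
\[
\|x_1-x_2\|^2,\qquad |\det(1,x_i)_{i\leq3}|,\qquad
|\det(1,x_i,\|x_i\|^2)_{i\leq4}|
\]
are at least $\sigma$. The last one is twice the area of the triangle $x_1x_2x_3$
times the absolute power of $x_4$ with respect to its circumcircle.

\subsection{Making a circuit high}

\begin{res}
\label{l:high}
Let $\varphi$ be non-degenerate, $S\subset\varphi$ finite and $\eta>0$. For all
small enough $\eps$, consider insertions of at most nine points in $b(x,\eps)$
for each $x\in S$.
\begin{itemize}
\item[(a)] Edges between sites of $\varphi\setminus S$ persist. For
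$y\in\varphi\setminus S$, the area $|W(y)|$ changes by less than $\eta$, and
$W(y)$ is unchanged unless $y$ is adjacent to $S$.
\item[(b)] Let $S$ lie on a circuit $\Gamma$. For a non-empty open set of
insertions, the new pattern has a circuit obtained from $\Gamma$ by replacing
each $x\in S$ by three sites in $b(x,\eps)$ with $|W|<\eta$.
\item[(c)] Suppose in addition that $\eta=\sigma$ and $10\leq w\leq1/\sigma$. On
the $10w$-neighbourhood of $S$, let $\varphi$ be $w$-dense and $\sigma$-generic,
with at most $1/\sigma$ sites. Then $\eps$ can be chosen so that the open set in
(b) contains a product of discs of radius $\sigma^C$.
\end{itemize}
\end{res}

\begin{proof}
(a) Group each site with the points inserted near it. Insertion creates no empty
discs, so the new triangles near $S$ have bounded circumradii. Those with two
vertices in one group have area $O(\eps)$; call them {\em thin\/}. By
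non-degeneracy, any other new triangle has its vertices in the groups of the
vertices of an old triangle, and has nearly the same circumcentre. As the new
triangles tile the plane, each old triangle corresponds to exactly one of them.
This proves the claim on areas.

For an edge $e$, let $m_e$ be the midpoint of the dual Voronoi edge. The closed
disc centred at $m_e$ through the ends of $e$ contains no third site, so $e$
persists if its ends are not in $S$. The last claim follows from (P1).

(b) Choose an angle $\alpha\leq1^\circ$ so that, for each $x\in S$ and each edge
$e$ at $x$, no vertex of the Voronoi cell of $x$ is seen from $x$ within
$2\alpha$ of $m_e$. The points are inserted on the circle
$\partial b(x,\eps/2)$. For each of the two edges $e$ of $\Gamma$ at $x$, put a
point $x_e$ in the direction of $m_e$ and two guards at angles $\pm\alpha$ from
it. Add three equally spaced points, at least $10^\circ$ away from both points
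$x_e$.

A triangle that is not thin uses the member of the group nearest to its
circumcentre. This is not $x$, because some inserted point lies within $60^\circ$
of the direction of the circumcentre. It is not $x_e$, because a guard is nearer.
Hence all triangles at $x$ and at $x_e$ are thin.

The disc with diameter $xx_e$ is empty, so $x$ and $x_e$ are adjacent. Let
$e=xy$. If $y\in S$, the disc centred at $m_e$ through $x_e$ and $y_e$ is empty.
If $y\notin S$, the disc through $x_e$ and $y$ centred on the ray from $x$ to
$m_e$ has its centre within $O(\eps)$ of $m_e$ and is empty. This gives the
circuit. All comparisons of distances are strict, so they survive small
perturbations.

(c) Moving points by $\sigma^C$ changes the sign of none of the determinants
formed from sites within $10w$ of a site of $S$. This gives the correspondence
between old and new triangles. Near $S$, the following are at least $\sigma^C$:
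the lengths of Delaunay and Voronoi edges, the angles under which half of a
Voronoi edge is seen from its sites, and the distances from the discs centred at
the $m_e$ to third sites. By Cramer's rule, the circumcentres of the old
triangles are $\sigma^{-C}$-Lipschitz functions of the vertices. So first
$\alpha$ and then $\eps$ can be taken as fixed powers of $\sigma$. The
comparisons in (b) then hold with a margin of at least $\sigma^C\eps\alpha^2$,
and survive perturbations by a further power of $\sigma$.
\end{proof}

\subsection{Joining two low paths}

Put $a=100(1+\max T)$ and $M=100a$. Let $w\geq100M$, $\rho\geq1000w$ and
$\|o\|\geq2\rho$, and write
\[
N(k)=\{x: \rho-kw<\|x\|<\rho+kw\}.
\]
Call $\varphi$ {\em undecided\/} if it is $w$-dense on $N(100)$ and agrees outside
$b(0,\rho-110w)$ with some $\varphi'\in\sC(\tau)$ and with some
$\varphi''\notin\sC(\tau)$. It is understood that all three patterns are
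non-degenerate and have no edge through $o$. By (P1) and (P2), they have the same
triangles at all sites outside $b(0,\rho-90w)$. They also share the triangle
containing $o$, whose circumdisc avoids $b(0,\rho+99w)$.

\begin{res}
\label{l:low}
Let $\varphi$ be undecided. There is a curve $\Lambda\subset N(43)$, made of an
arc of a circle about $0$ and two pieces of total length at most $300w$, with the
following property. Deleting suitable sites within distance $M+1$ of $\Lambda$,
and inserting at most $C\rho$ points in $N(44)$ from a non-empty open set, yields
a pattern outside $\sC(\tau)$. If $\varphi\cap N(110)$ is $\sigma$-generic and
$\sigma\leq1/w$, the open set has measure at least $\sigma^C$.
\end{res}

\begin{proof}
{\em The two paths.}
By (P3), $\varphi''$ has an infinite low path from the triangle containing $o$.
Some site $p$ on it has $F(p)$ meeting the closure of $b(0,\rho)$, as otherwise
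the path would also be low in $\varphi'$. Let $p_1$ be the first such site and
$p_2$ the last. Let $\gamma_1$ be the part of the path before $p_1$ and
$\gamma_2$ the part after $p_2$. Since $p_i\in F(\gamma_i)$, (P2) gives
$\rho<\|p_i\|<\rho+2w$. All these sites are low in $\varphi$, with the same
triangles.

{\em The curve.}
Of the circles about $p_1$ with radii $20w$ and $40w$, choose one at distance at
least $10w$ from $p_2$. It meets the connected set $F(\gamma_1)$. Its point $c_0$
nearest to $0$ satisfies $\|c_0\|\leq\rho-18w$. Follow the circle from $c_0$ up to
the first point $c_1$ at distance $M$ from $F(\gamma_1\cup\gamma_2)$. Then
$b(c_1,M)$ touches, at a point $q$, the circumdisc $D$ of a triangle with a
vertex $x\in\gamma_i$, where $i\in\{1,2\}$.

Now extend the {\em other\/} path by one site. Put $j=3-i$,
$\gamma^*=\gamma_1\cup\gamma_2\cup\{p_j\}$ and $F^*=F(\gamma^*)$. Let $q'$ be a
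point of $F^*$ nearest to $0$. It lies on the circumdisc $D'$ of a triangle at
$p_j$, and $\rho-2w<\|q'\|\leq\rho$. Put $c_2=(1-M/\|q'\|)q'$. The curve $\Lambda$
runs from $c_1$ back to $c_0$, then along the circle $\partial b(0,\|c_0\|)$, and
then radially to $c_2$.

The first piece stays at least $8w$ away from $F(p_j)\subset b(p_j,2w)$, and the
other two lie in the closure of $b(0,\|q'\|-M)$. Hence the open
$M$-neighbourhood of $\Lambda$ avoids $F^*$ and touches it at $q$ and $q'$.
Moreover $\|q-q'\|\geq7w$.

{\em The points of contact.}
We discuss $q$; the same applies to $q'$, with $c_2,D',p_j$ in place of $c_1,D,x$.
A second disc of $F^*$ containing $q$ would also be tangent to $b(c_1,M)$ at $q$.
This is impossible, as Delaunay circumdiscs are never nested. So there is a
$\delta\in(0,1]$ such that $b(q,\delta)$ meets no disc of $F^*$ but $D$.

In the $\sigma$-generic case we may take $\delta\geq\sigma^C$. Indeed, let
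$\nu=(q-c_1)/M$, and let another disc of $F^*$, with centre $e$ and radius $R<w$,
meet $b(q,\delta)$. From $\|e-c_1\|\geq M+R$ and $\|e-q\|\leq R+\delta$ we get
$\|e-q-R\nu\|^2\leq Cw^2\delta$. Thus one of the two discs lies within
$Cw\sqrt\delta$ of the other. But each has a vertex at distance at least
$\sigma^C$ from the other.

Let $xyy'$ be the triangle inscribed in $D$. The part of $D$ cut off by an edge
lies in the circumdisc of the triangle across that edge. This disc belongs to
$F^*$ if the edge has an end in $\gamma^*$. Therefore $q$ lies on the arc cut off
by $yy'$, and $y,y'\notin\gamma^*$. Every site in $F^*$ lies on at least two of
its discs. So $y,y'\notin b(q,\delta)$, and the distance from $q$ to the line
$yy'$ is at least $\delta^2/(2w)$.

Insert a point $v$ interior to $D$ and closer to $q$ than this. At $x$, the
triangle $xyy'$ is replaced by $xyv$ and $xvy'$, whose union contains it. Their
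circumdiscs lie in $F^*$, as each is covered by $D$ and the circumdisc across
$xy$ or $xy'$. No other triangle at $\gamma^*$ changes. Thus all of $\gamma^*$
stays low, and $x$ is the only site of $\gamma^*$ adjacent to $v$.

{\em The bridge.}
Delete all sites in the $M$-neighbourhood of $\Lambda$, in $b(q,\delta)$ and in
$b(q',\delta)$. None of them is in $F^*$. Insert the vertices of all triangles of
an equilateral lattice of side $a$ that meet $\Lambda$. The circumdiscs of these
triangles lie within $2a$ of $\Lambda$, so the lattice points are low and
connected.

Put $z_1=q-M\nu/4$ and $z_3=q-M\nu/2$, and let $E$ and $E'$ be the discs with
diameters $qz_1$ and $z_1z_3$. Choose $z_2\in\partial E$ and $z_4\in\partial E'$
so that $qz_1z_2$ and $z_1z_3z_4$ are isosceles. Both triangles have area
$M^2/64>2\max T$. Insert $z_1,\dots,z_4$ and $v$.

The disc $E$ is at distance at least $c\delta^2$ from the complement of
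$b(c_1,M)\cup b(q,\delta)$. Hence, if $\|v-q\|\leq c\delta^2/w$, then $vz_1z_2$
and $z_1z_3z_4$ are Delaunay triangles, and their vertices are low. Let a disc
grow, externally tangent to $E'$ at $z_3$. It meets a lattice point before it
leaves $b(c_1,M)$, so $z_3$ is adjacent to the lattice.

Do the same at $q'$, inserting $v'\in D'$ and four more points. Apart from $v$ and
$v'$, all inserted points are outside $F^*$. The low sites now join $x$ to $p_j$,
and hence contain an infinite path from the triangle containing $o$. By (P3), the
new pattern is not in $\sC(\tau)$.

The argument allows the lattice points to move in discs of radius $1$, and the
other ten points in sets of area $c(\delta^2/w)^2$. This gives the bound on the
measure.
\end{proof}

\subsection{Creating a marginal site}

\begin{res}
\label{l:marginal}
Let $\varphi$ be undecided, with $|W(y)|\notin T$ for all sites $y$. There is an
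integer $k$ with the following property for all $h\in(0,1/k]$. Deleting at most
$k$ suitable sites in $U=b(0,\rho+100w)$, and inserting at most $k$ points in $U$
from a set of measure at least $h/k$, yields a pattern in
$\sC((1+h)\tau)\setminus\sC(\tau)$. This pattern has an $h$-marginal site in $U$,
and the cells $W(y)$, $y\notin U$, are unchanged. Given $T$, $w$ and $\rho$, the
integer $k$ can be chosen as a measurable function of $\varphi\cap b(0,2\rho)$
alone.
\end{res}

\begin{proof}
We adjust the bridge of Lemma~\ref{l:low} at $q$. As $v$ tends to $q$, the Voronoi
edge dual to $vx$ shrinks to the centre of $D$. The line $L$ through its midpoint
and $v$ thus tends to the line through $q$ and $c_1$. Take $v$ close to $q$ and
interior to some $Q_z$. We may then place $z_1$ on $L$ and let $E$ be the disc
with diameter $vz_1$. Slide $z_2$ along $\partial E$ towards $z_1$ until the
triangle $vz_1z_2$ has area $\tau(v)$. The sites $z_1$ and $z_3$ stay low because
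of the triangle $z_1z_3z_4$.

The line $L$ meets the Voronoi cell of $v$ in a segment. It runs from an interior
point of the edge dual to $vx$ to the centre of $E$, the Voronoi vertex of
$vz_1z_2$. Insert $u_i=v+i\eps\nu'$ for $i=\pm1,\pm2$, where $\nu'$ is a unit
normal to $L$. For small $\eps$, the Voronoi cells of $v$ and $u_{\pm1}$ are
strips of width $\eps$ along that segment. The neighbours of $v$ are
$x,z_1,z_2,u_1,u_{-1}$. All triangles at $v$ and $u_{\pm1}$ other than $vz_1z_2$
have a side of length $\eps$. So $u_{\pm1}$ are high, and a further slight move of
$z_2$ along $\partial E$ makes
\begin{equation}
\label{e:critical}
|W(v)|=\tau(v).
\end{equation}
The $u_i$ lie in no disc of $F^*$ but $D$, and they change $|W(x)|$ by $O(\eps)$.
Hence there is still an infinite path $\gamma$ from the triangle containing $o$.
It passes through $x,v,z_1,z_3$, avoids the $u_i$, and is low except at $v$.

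Apart from (\ref{e:critical}), these properties are stable under small
perturbations. Also $|W(v)|$ is a non-constant affine function of each of
$z_1,z_2,u_1,u_{-1}$, and these four do not lie on the boundary of an empty disc.
So any degeneracy can be removed while one of them is used to restore
(\ref{e:critical}). Call the resulting non-degenerate pattern $\psi$.

Colour the following sites of $\psi$ black: those of $\gamma^*$, the low sites
outside $b(0,\rho+90w)$, and the inserted points other than $v$ and the $u_i$. The
rest are white. The black sites inherited from $\varphi$ are low in $\varphi'$,
and the edges between them are edges of $\varphi'$. As $\varphi'\in\sC(\tau)$,
they contain no infinite path from the triangle containing $o$. The finitely many
inserted black sites are attached to them by the single edge $v'p_j$, so no such
path can use those either. By (P3), a white circuit $\Gamma$ surrounds $o$.

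Apply Lemma~\ref{l:high}, with small $\eta$, to the set $S$ of sites of $\Gamma$
in $b(0,\rho+90w)$ other than $v$ and $u_{\pm1}$. This gives a circuit around $o$
that is high except at $v$. As $S$ avoids $\gamma$, the path $\gamma$ persists and
stays low except at $v$. As $v$ has no neighbour in $S$, (\ref{e:critical}) still
holds.

The circuit and the path keep their properties when the inserted points vary over
a small open set. Since $|W(v)|$ is affine and non-constant in $z_2$, the part of
that set on which $v$ is $h$-marginal has measure at least $h/k$ for $h\leq1/k$,
if $k$ is large. There $\gamma$ is low for $\tau$, while the circuit is high for
$(1+h)\tau$.

Finally, let $\omega=\varphi\cap b(0,2\rho)$. Besides $\omega$, the construction
uses only the restrictions to $U$ of $\tau$, of $\gamma_1,\gamma_2,p_1,p_2$ and of
$\Gamma$. For given $\omega$ there are finitely many possibilities for these, so
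one $k$ serves them all. What is required of the inserted points, that specified
sites in $U$ be adjacent, high, low or marginal, is a Borel condition on them and
on $\omega$. Hence $k$ can be chosen measurably.
\end{proof}

\section{Pivotal regions of a Poisson point process}
\label{S:pivotal}

We first single out levels that are far from critical. Given $l_0$ and $t_-<t_+$,
call a square of the grid $l_0\Z^2$ {\em regular\/} if $\Phi$ is $(l_0/10)$-dense
on its $2l_0$-neighbourhood and every site within $l_0$ of it satisfies
\[
2t_-<|W(x)|<t_+/2 .
\]
By (P1) and (P2), regularity has a finite range of dependence. Its probability is
as close to one as we please if $l_0$ is large, and then $t_-$ is small and $t_+$
large. We always choose these numbers so that (P5) applies. By (P4), a chain of
regular squares carries a walk that is low where $\tau\leq2t_-$ and high where
$\tau\geq t_+/2$.

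In this section $\tau$ is a profile with $\tau\leq2t_-$ outside a bounded set. For
bounded $U$, let
\[
\Piv(U)=\{0<\PP(\sC(\tau)\mid\Phi\setminus U)<1\},\qquad
\pi(r)=\sum_{z\in\Z^2}\PP(\Piv(b(z,r))).
\]
The event $\Piv(U)$ is independent of $\Phi\cap U$ and increases with $U$ up to
null sets.

Let $r\geq1$ and $\|z\|\geq C_\tau r$, where $C_\tau$ may depend on $\tau$ and
$o$. Except with probability $C_\tau e^{-\|z\|/C_\tau}$, a ring of regular squares
in $b(z,\|z\|/2)\setminus b(z,\|z\|/4)$ surrounds $z$. No high circuit around $o$
can cross this ring, so $\Piv(b(z,r))$ fails. Hence, for a larger $C_\tau$,
\begin{equation}
\label{e:finite}
\pi(r)\leq C_\tau r^2 .
\end{equation}

\begin{res}
\label{l:growth}
For all $r\geq2$, we have $\pi(r)\leq e^{Cr\log r}(1+\pi(1))$.
\end{res}

\begin{proof}
We may assume $r$ large. Put $w=\log^2r$ and $\sigma=e^{-w^3}$. Fix $z$ with
$\|z-o\|\geq10r$, take it as the origin, and let $\rho\in[3r/2,5r/2]$.

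{\em Good radii.}
Fix $\eps_0\in(0,1/10)$ with $16\pi\eps_0^2<\frac12\min T$. Let $\Psi$ consist of
one independent uniform point in each square of the grid $\eps_0\Z^2$ within
distance $1$ of $\partial b(0,\rho)$. Call $\rho$ {\em good\/} for $\Phi$ if
\begin{itemize}
\item[(i)] $\Phi$ is $w$-dense on $N(100)$;
\item[(ii)] $\Phi\cap N(110)$ has at most $w^2$ sites in each $Q_y$, and at most
$100\rho$ in each ring $\{k\leq\|x\|<k+1\}$, $k\in\Z$;
\item[(iii)] no site in $N(90)$ has $|W(x)|$ within $\sigma$ of $T$;
\item[(iv)] given $\Phi$, the set $(\Phi\cap N(110))\cup\Psi$ is $\sigma$-generic
with probability at least $1/2$.
\end{itemize}
This event depends only on $\Phi\cap N(110)$. Conditions (i) and (ii) fail with
probability at most $Cr^2e^{-w^2}$.

For (iii), consider the cell $W(0)$ in $\Phi\cup\{0\}$. Superposing a Poisson
process of intensity $h$ divides its area by $1+h$ in law. By (P1), it changes the
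cell with probability at most $h\,\EE|F(0)|$. So
$\PP(t<|W(0)|\leq(1+h)t)\leq Ch$. In particular $|W(0)|$ has no atoms, and by the
Mecke formula (iii) fails with probability at most $Cr^2\sigma$.

For (iv), the product densities of $\Phi\cup\Psi$ up to order four are bounded. In
a box of side $Cr$, a fixed non-zero polynomial has modulus below $\sigma$ on a
set of measure at most $r^C\sigma^c$. By Markov's inequality, (iv) fails with
probability at most $r^C\sigma^c$.

Altogether, $\rho$ is good except with probability $e^{-w^2/2}$. Take
$\lfloor r/(300w)\rfloor$ radii whose annuli $N(110)$ are disjoint. The event $B$
that none of them is good depends only on $\Phi\cap b(0,3r)$, and
\begin{equation}
\label{e:bad}
\PP(B)\leq e^{-cr\log^2r}.
\end{equation}

{\em Two modifications.}
Suppose that $\Piv(b(0,r))$ occurs and $\rho$ is good. Then $\Phi$ is undecided.
By Lemma~\ref{l:low} and (ii), it can be moved out of $\sC(\tau)$ by at most $Cr$
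deletions and insertions, the latter from a set of measure at least
$\sigma^C\geq e^{-r}$.

To move it into $\sC(\tau)$, take a high circuit around $o$ in $\varphi'$. It has
a site in $b(0,\rho+10w)$, as otherwise it would be high in $\varphi''$. Close
each of its excursions from this disc by a chord. The winding numbers about $o$
add up to that of the circuit, so one of them is non-zero. The ends $y,y'$ of that
excursion lie at distance at least $\rho+8w$ from $0$. All its sites are high in
$\Phi\cup\Psi$, with the same triangles as in $\Phi$.

Join $y$ and $y'$ by two radial segments and an arc of $\partial b(0,\rho)$, and
apply (P4) to this curve in $\Phi\cup\Psi$. With the excursion, this gives a
closed walk of non-zero winding number, which contains a circuit $\Gamma$ around
$o$. The sites whose Voronoi cells meet the arc have $W(x)\subset b(x,4\eps_0)$,
and so $|W(x)|<\frac12\min T$. Let $S$ consist of the sites of $\Gamma$ whose
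Voronoi cells meet the segments. By (ii), there are at most $Cw^4$ of them.

When $\Psi$ is as in (iv), Lemma~\ref{l:high}(c) applies. By (iii), it yields a
high circuit around $o$. We have inserted at most $Cr$ points, from a set of
measure at least $\eps_0^{Cr}\sigma^{Cw^4}\geq e^{-Cr}$.

{\em Recursion.}
Let $X=\PP(\sC(\tau)\mid\Phi\setminus b(0,3r))$. Apply Lemma~\ref{l:mecke} to both
modifications, with $U=N(110)$ and $N=r^3$, and sum over the radii. This gives
\[
\PP(\Piv(b(0,r))\setminus B)\leq e^{Cr\log r}\,\EE\min(X,1-X)
\leq2e^{Cr\log r}\,\EE[X(1-X)].
\]
Now $X(1-X)$ is the conditional variance of the indicator of $\sC(\tau)$. By the
Efron--Stein inequality, its mean is at most
$\sum_{\|y\|\leq3r+1}\PP(\Piv(b(y,1)))$. Furthermore, by independence,
\[
\PP(\Piv(b(0,r))\cap B)\leq\PP(B)\,\PP(\Piv(b(0,3r))).
\]
Sum over $z$, bounding the terms with $\|z-o\|<10r$ by one. By (\ref{e:bad}),
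\[
\pi(r)\leq e^{Cr\log r}(1+\pi(1))+e^{-cr\log^2r}\,\pi(3r).
\]
Iterate this inequality. The resulting series is at most twice its first term for
large $r$, and the remainder tends to zero by (\ref{e:finite}).
\end{proof}

\begin{thm}
\label{t:russo}
Let $\tau$ be a profile with $\tau\leq2t_-$ outside a bounded set. Then, with $C$
depending only on $T$,
\[
\sum_{z\in\Z^2}\PP(\Piv(Q_z))\leq
C\left(1+\liminf_{h\downarrow0}
\frac{\PP(\sC((1+h)\tau))-\PP(\sC(\tau))}{h}\right).
\]
\end{thm}

\begin{proof}
The left hand side is at most $\pi(1)$. Let $r$ be large, $\rho=r/2$ and
$w=r/2000$. Let $H_z$ be the event that, with $z$ as the origin, $\Phi$ is
$w$-dense on $N(100)$, has at most $k_0$ sites in $b(z,r)$, and the integer of
Lemma~\ref{l:marginal} is at most $k_0$. (If no undecided pattern extends
$\Phi\cap b(z,r)$, set that integer to one.) The event depends only on
$\Phi\cap b(z,r)$, and $\PP(H_z^c)\leq Ce^{-cr^2}$ once $k_0=k_0(r)$ is large. By
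independence and Lemma~\ref{l:growth}, we can fix $r$, depending only on $T$, so
that
\[
\sum_z\PP(\Piv(b(z,1))\setminus H_z)\leq Ce^{-cr^2}\pi(r)\leq\frac{1+\pi(1)}{2}.
\]
As $\pi(1)$ is finite by (\ref{e:finite}),
\begin{equation}
\label{e:absorb}
\pi(1)\leq C+2\sum_{\|z-o\|\geq r}\PP(\Piv(b(z,1))\cap H_z).
\end{equation}

Let $Z$ be a finite set of such $z$, and let $V=\bigcup_{z\in Z}b(z,r)$. Let $J_h$
be the event that $V$ contains no $h$-marginal site, so that $\PP(J_h)\to1$ as
$h\downarrow0$. Let $D_z$ be the part of $\sC((1+h)\tau)\setminus\sC(\tau)$ on
which $V$ contains $h$-marginal sites and all of them lie in $b(z,r)$. By
Lemmata~\ref{l:marginal} and~\ref{l:mecke}, for $h\leq1/k_0$,
\[
h\,\PP(\Piv(b(z,1))\cap H_z\cap J_h)\leq C\,\PP(D_z).
\]
At most $Cr^2$ of the events $D_z$ occur together. Sum over $Z$, let
$h\downarrow0$, and then enlarge $Z$. An appeal to (\ref{e:absorb}) ends the
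argument.
\end{proof}

\section{Level sets for stationary Poisson processes}

By scaling we may take $\lambda=1$. Fix a constant profile $t$, and call
$\{\hl\geq3/t\}$ the {\em high set\/} and its complement the {\em low set\/}. An
edge with two high ends lies in the high set. Conversely, every edge met by a
curve in the high set has a high end. So the curve is followed by a walk of high
sites along the triangles that it visits. The same holds for the low set. A
rectangle is crossed either horizontally by the high set or vertically by the low
set, but not both.

For $\kappa>1$, let $p_t(\kappa)$ be the upper limit, as the real number $n$ tends
to infinity, of the probability that the high set crosses a $\kappa n\times n$
rectangle lengthwise. Define $q_t(\kappa)$ in the same way for the low set.

The next lemma adapts the idea of Bollob\'as and Riordan \cite{BR} that curves
which cross no long rectangle must be implausibly long. Isotropy allows us to do
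without a correlation inequality.

\begin{res}
\label{l:rsw}
Let $\beta=10^{-10}$. For every $t>0$, we have $p_t(1+\beta)+q_t(1+\beta)>0$.
\end{res}

\begin{proof}
Suppose that $p_t(1+\beta)=0$, and let $G$ be the union of the edges with two high
ends. Let $E(x,n,l)$ be the event that $G\cap b(x,2n)$ contains a curve of
diameter $n$ and length at most $l$, and write $P(n,l)$ for its probability. Put
$N=1000n$.

Call a curve of diameter $D$ {\em round\/} if its width perpendicular to each of
its diameters exceeds $D/(1+2\beta)$. There is a family of boundedly many
rectangles, of aspect ratio $1+\beta$ and width at least $N/4$, such that every
curve in $b(0,2N)$ that has $D\in[N/2,N]$ and is not round crosses one of them
lengthwise. So, by isotropy, all curves in $G\cap b(0,2N)$ with $D\in[N/2,N]$ are
round with probability $1-o(1)$. Assume this, and take a curve realising
$E(0,N,10^9l)$.

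Cut it into consecutive pieces of diameter $N/10$, the last possibly smaller. Let
$D_i$ be the diameter of the union of the first $i$ pieces. We claim that
\[
D_{i+1}\leq(1+2\beta)D_i\qquad\mbox{whenever } D:=D_{i+1}\geq N/2.
\]
Suppose not. In the first $i+1$ pieces, let $x_1,y_1$ realise the diameter and
$x_2,y_2$ the width perpendicular to it. Both distances exceed $D_i$, so we may
assume that $y_1$ and $y_2$ lie in piece $i+1$. Then $\|y_1-y_2\|\leq D/5$. The
vector $y_2-x_2$ has length at most $D$, and its component perpendicular to
$y_1-x_1$ exceeds $D/(1+2\beta)$. Hence
$\|(y_1-x_1)-(y_2-x_2)\|\geq1.4D$, and $\|x_1-x_2\|\geq1.2D$, which is absurd.

By the claim, there are at least $\log2/\log(1+2\beta)>10^9+1$ pieces. So some
piece of diameter $N/10$ has length at most $l$. Near the ends of a diameter of
that piece, $E(x,n,l)$ and $E(x',n,l)$ occur for points $x,x'\in n\Z^2$ at least
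$98n$ apart. If $\Phi$ is $n$-dense on $b(x,10n)$, the event $E(x,n,l)$ is decided
by $\Phi\cap b(x,11n)$. Therefore
\[
P(1000n,10^9l)\leq C\,P(n,l)^2+o(1)
\]
as $n\to\infty$, uniformly in $l$.

Since $P(n_0,1)=0$ for $n_0>1$, induction gives $P(n_k,10^{9k})\leq1/10$ for all
$n_k=1000^kn_0$, if $n_0$ is large. The expected total length of the Delaunay
edges within $b(0,2n_k)$ is $Cn_k^2=o(10^{9k})$, and curves may be taken simple.
Thus, for large $k$, the probability that $G\cap b(0,2n_k)$ contains any curve of
diameter $n_k$ is at most $1/5$.

If $q_t(1+\beta)=0$ as well, the same holds for the edges with two low ends. This
is impossible, as the square $[-n_k,n_k]^2$ is crossed by the high or the low set,
and the triangles meeting it have diameter $o(n_k)$ with probability $1-o(1)$.
\end{proof}

Next we raise a positive crossing probability to one. Influences are made small by
averaging over translations, a device of Benjamini, Kalai and Schramm \cite{BKS}.

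\begin{res}
\label{l:threshold}
Let $1<\kappa'<\kappa$. If $p_t(\kappa)>0$, then $p_{t'}(\kappa')=1$ for all
$t'>t$. If $q_t(\kappa)>0$, then $q_{t'}(\kappa')=1$ for all $t'<t$.
\end{res}

\begin{proof}
We may assume $t'/t\in[1/2,2]$. Write $R(k,l)=[-k,k]\times[-l,l]$, and let
$\sH_t(R)$ be the event that the high set at level $t$ crosses $R$ horizontally.
Let $k$ and $l$ tend to infinity along a sequence, with a positive finite limiting
ratio. Put $m=\lfloor\sqrt l\rfloor$ and
\[
R^-=R(k+10m,l-10m),\qquad R^+=R(k-10m,l+10m).
\]

Fix $\eta>0$. Choose $l_0$ and $t_-<t<t_+$ so that, with probability at least
$1-\eta$, a given square starts an infinite chain of regular squares. The
rectangle $R(k,l)$ lies in the top bar of the frame
\[
([-4k,4k]\times[-9l,l])\setminus([-2k,2k]\times[-7l,-l)).
\]
Let $o=(0,-4l)$. Let $\tau$ equal $t$ on $R(k,l)$, $t_+$ on the rest of the frame
and $t_-$ elsewhere, each $Q_z$ being classified by its centre. For $s\in[1/2,2]$
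and $z\in\Z^2$ with $\|z\|_\infty\leq m$, let $\sC_z(s)$ be the translate of the
event $\sC(s\tau)$ by $z$. Then, uniformly in $s$ and $z$,
\begin{equation}
\label{e:sandwich}
\PP(\sH_{st}(R^-)\setminus\sC_z(s))=o(1),\qquad
\PP(\sC_z(s)\setminus\sH_{st}(R^+))\leq\eta+o(1).
\end{equation}

To see this, note that with probability $1-o(1)$ all triangles meeting
$R^-\cup R^+$ have diameter less than $m$. By (P5), with probability $1-o(1)$,
chains of regular squares in the $t_+$-region cut across both protruding ends of
$R^-$ and are joined around the frame. They close any high crossing of $R^-$ to a
high circuit around the base point. Likewise, with probability at least
$1-\eta-o(1)$, chains in the $t_-$-region cut across both protruding ends of
$R^+$, and are joined to the base point and to infinity respectively. They extend
any low vertical crossing of $R^+$ to an infinite low path, which excludes
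$\sC_z(s)$ by (P3).

The function $g(s)=\PP(\sC(s\tau))$ is increasing and bounded by one. By Fatou's
lemma, there is a fixed $s$ between $1$ and $t'/t$ such that $g'(s)$ exists and is
bounded along a subsequence. Along it, Theorem~\ref{t:russo} with
$T=\{st_-,st,st_+\}$ bounds $\sum_y\PP(\Piv(Q_y))$ for the event $\sC(s\tau)$ by a
constant $C_1$.

Let $G$ be the average of the indicators of the events $\sC_z(s)$, regarded as a
function of the patterns $\Phi\cap Q_y$. In the notation of Lemma~\ref{l:var},
$\sum_ya_y\leq C_1$ and $\sup_ya_y\leq C_1/m^2$. Hence $G-g(s)\to0$ in probability.

Suppose that $p=p_t(\kappa)>0$. Choose the sequence so that $R^-$ is wide, of
aspect ratio $\kappa$, and $\PP(\sH_t(R^-))\to p$. By (\ref{e:sandwich}),
$g(s)\geq p-o(1)$, so $G\geq p/2$ with probability $1-o(1)$. Again by
(\ref{e:sandwich}), the expectation of $G$ over the complement of $\sH_{st}(R^+)$
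is at most $\eta+o(1)$. Thus $\PP(\sH_{t'}(R^+))\geq1-2\eta/p-o(1)$. The aspect
ratio of $R^+$ tends to $\kappa$ and $\eta$ is arbitrary, so $p_{t'}(\kappa')=1$.

Suppose that $q=q_t(\kappa)>0$, and let $\eta<q/4$. Choose $R^+$ tall, of aspect
ratio $\kappa$, with $\PP(\sH_t(R^+))\to1-q$. Now $1-G\geq q/2$ with probability
$1-o(1)$, while the expectation of $1-G$ over $\sH_{st}(R^-)$ is $o(1)$. So
$\PP(\sH_{t'}(R^-))\to0$, and $q_{t'}(\kappa')=1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:sharp}]
Let $I=\{t:p_t(3)=1\}$ and $J=\{t:q_t(3)=1\}$. For any $\kappa'>1$, a lengthwise
crossing of a $3n\times n$ rectangle can be assembled from boundedly many
horizontal and vertical crossings of rectangles of aspect ratio $\kappa'$. By a
union bound and Lemmata~\ref{l:rsw}--\ref{l:threshold}, for every $t>0$,
\begin{equation}
\label{e:dichotomy}
(t,\infty)\subset I\quad\mbox{or}\quad(0,t)\subset J.
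\end{equation}

Let $t\in I$. Call a bond of $2n\Z^2$ {\em open\/} if three conditions hold: $\Phi$
is $n$-dense on its $10n$-neighbourhood; the high set crosses lengthwise the
$3n\times n$ rectangle centred on the bond; and the high set crosses the two end
squares of that rectangle in the other direction. This event depends only on the
sites within $11n$ of the bond. For a suitable $n=n(t)$, its probability is large
enough for (P5). So, for $k\geq1$ and with constants depending on $t$,
\begin{equation}
\label{e:exp}
\PP(\mbox{the high set does not cross $R(k,l)$ horizontally})\leq Cke^{-cl}.
\end{equation}
For $t\in J$ the same holds for the low set.

It follows that $I$ and $J$ are disjoint. The regular squares show that $I$
contains all large $t$ and $J$ all small $t$. By monotonicity and
(\ref{e:dichotomy}), $t_c:=\sup J=\inf I$ lies in $(0,\infty)$. Put $u_c=3/t_c$.

Let $u<u'<u_c$. By (\ref{e:exp}) for four rectangles, $\{\hl\geq u'\}$ contains a
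closed curve separating $b(0,1)$ from $\partial b(0,r)$, except with probability
$Ce^{-cr}$. This gives the tail bound. By the Borel--Cantelli lemma, it also shows
that $\{\hl\geq u\}$ has at most one unbounded component. The open bonds provide
one. Part (b) follows in the same way from the low set.
\end{proof}

\section{Inhomogeneous Poisson processes}

\begin{proof}[Proof of Theorem~\ref{t:tree}]
Tile $K$ by congruent rectangles with sides between $\delta_n/40$ and
$\delta_n/20$. A {\em strip\/} is a union of three, four or five consecutive tiles
in a row or a column. We first show that, with probability tending to one, every
strip is crossed from end to end by two curves. On the {\em upper curve\/},
$\hl_n/n>u_cf-\eps/2$. On the {\em lower curve\/}, $\hl_n/n<u_cf+\eps/2$.

Fix $t_1<t_c<t_2$ with $|3/t_i-u_c|\max_Kf<\eps/4$. Given a strip, pick a point
$x$ in it and rescale space by $(nf(x))^{1/2}$. On a bounded neighbourhood of the
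rescaled strip the intensity is $1+o(1)$, uniformly over the strips.

Each bond event used to prove (\ref{e:exp}), for the high set at $t_2$ or the low
set at $t_1$, depends on a region of fixed area. On such a region the process
converges in total variation to $\Phi$. So (P5) applies for large $n$, and one of
the two curves is missing with probability at most
$C\sqrt n\exp(-c\delta_n\sqrt n)$. There are at most $Cn$ strips, so a union bound
proves the assertion. Fix one curve of each kind in each strip.

The {\em block\/} of a tile is the part of $K$ covered by the $5\times5$ array
centred on it. Its diameter is less than $\delta_n/2$. A large component that
meets a tile must therefore leave the block. In doing so it crosses an outer row
or column of the block from side to side, and so meets both curves of that strip.

Meeting the lower curve gives (a), by the uniform continuity of $f$ on $K$.

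For (b), take the tiles that meet the open $\delta_n$-neighbourhood of $Z$ in $K$,
and the upper curves of all rows and columns of their blocks. Within a block, each
row curve meets each column curve. The blocks of tiles with a common side share a
strip. So the union of these curves is connected. It is large, passes within less
than $\delta_n$ of every point of $Z$, and lies in $\{\hl_n\geq nu\}$ for large
$n$. By the preceding observation, it is met by every large component at distance
less than $\delta_n$ from $Z$. This proves (b).

For the sublevel sets, interchange the upper and lower curves.
\end{proof}

The result can be restated in terms of merge heights, by which Eldridge, Belkin
and Wang \cite{EBW} measure the distance between cluster trees. For $x,y\in K$,
let $m_f(x,y)$ be the supremum of those $u$ for which $x$ and $y$ lie in one
component of $\{f\geq u\}\cap K$. Let $m_n(x,y)$ be the supremum of those $u\geq0$
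for which a large component of $\{\hl_n\geq nu\}\cap K$ is at distance less than
$\delta_n$ from both points.

\begin{cor}
Under the assumptions of Theorem~\ref{t:tree},
\[
\sup_{x,y\in K}|m_n(x,y)-u_c\,m_f(x,y)|\to0
\]
in probability. In particular, $m_n(x,x)/u_c$ is a uniformly consistent estimator
of $f(x)$ on $K$.
\end{cor}

\begin{proof}
Part (b) of the theorem gives $m_n(x,y)\geq u_cm_f(x,y)-\eps$. If
$0<u<m_n(x,y)$, part (a) gives points $x',y'$ within $\delta_n$ of $x,y$ such that
$u_cm_f(x',y')\geq u-\eps$. It remains to note that $m_f$ is uniformly continuous.
\end{proof}

\section{Discussion}

For Poisson data in the plane, the DTFE needs no smoothing in order to reveal the
hierarchy of clusters and voids. It suffices to ignore small components, and the
cut-off may be any vanishing length that is large compared with $\log n$ times the
spacing between points. Levels are distorted by the universal factor $u_c$. This
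factor cancels from ratios, such as that of the height of a peak to the height at
which it merges with another.

We have not determined the value of $u_c$, nor the behaviour of the level sets at
$u_c$. The proof is specific to linear interpolation, and does not cover the
averaged variant studied in \cite{Lies}. It also uses planar duality throughout.
In three dimensions, the case of most interest in cosmology, one would expect
clusters and voids to have different thresholds, and the corresponding statements
remain open.

\begin{thebibliography}{99}
\small

\bibitem{AG} M. Aizenman and G. Grimmett. Strict monotonicity for critical points
in percolation and ferromagnetic models. {\em J. Stat. Phys.}, 63:817--835, 1991.

\bibitem{BKS} I. Benjamini, G. Kalai and O. Schramm. First passage percolation has
sublinear distance variance. {\em Ann. Probab.}, 31:1970--1978, 2003.

\bibitem{BR} B. Bollob\'as and O. Riordan. The critical probability for random
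Voronoi percolation in the plane is $1/2$. {\em Probab. Theory Related Fields},
136:417--468, 2006.

\bibitem{BKKKL} J. Bourgain, J. Kahn, G. Kalai, Y. Katznelson and N. Linial. The
influence of variables in product spaces. {\em Israel J. Math.}, 77:55--64, 1992.

\bibitem{BW} P. Busch and S.D.M. White. The Tessellation-Level-Tree:
characterising the nested hierarchy of density peaks and their spatial
distribution in cosmological N-body simulations. arXiv:1910.08829, 2019.

\bibitem{CDKL} K. Chaudhuri, S. Dasgupta, S. Kpotufe and U. von Luxburg.
Consistent procedures for cluster tree estimation and pruning. {\em IEEE Trans.
Inform. Theory}, 60:7900--7912, 2014.

\bibitem{DRT} H. Duminil-Copin, A. Raoufi and V. Tassion. Exponential decay of
connection probabilities for subcritical Voronoi percolation in $\R^d$.
{\em Probab. Theory Related Fields}, 173:479--490, 2019.

\bibitem{EW} H. Ebeling and G. Wiedenmann. Detecting structure in two dimensions
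combining Voronoi tessellation and percolation. {\em Phys. Rev. E}, 47:704--710,
1993.

\bibitem{EBW} J. Eldridge, M. Belkin and Y. Wang. Beyond Hartigan consistency:
merge distortion metric for hierarchical clustering. In {\em Proceedings of the
28th Conference on Learning Theory}, 2015.

\bibitem{Hart} J.A. Hartigan. Consistency of single linkage for high-density
clusters. {\em J. Amer. Statist. Assoc.}, 76:388--394, 1981.

\bibitem{LP} G. Last and M. Penrose. {\em Lectures on the Poisson Process}.
Cambridge University Press, 2017.

\bibitem{Lies} M.N.M. van Lieshout. Moment analysis of the Delaunay tessellation
field estimator. arXiv:0910.1473, 2009.

\bibitem{LSS} T.M. Liggett, R.H. Schonmann and A.M. Stacey. Domination by product
measures. {\em Ann. Probab.}, 25:71--95, 1997.

\bibitem{MRV} S. Muirhead, A. Rivera and H. Vanneuville, with an appendix by L.
K\"ohler-Schindler. The phase transition for planar Gaussian percolation models
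without FKG. {\em Ann. Probab.}, 51:1785--1829, 2023.

\bibitem{Pen} M.D. Penrose. Single linkage clustering and continuum percolation.
{\em J. Multivariate Anal.}, 53:94--109, 1995.

\bibitem{PWJ} E. Platen, R. van de Weygaert and B.J.T. Jones. A cosmic watershed:
the WVF void detection technique. {\em Mon. Not. R. Astron. Soc.}, 380:551--570,
2007.

\bibitem{SW} W.E. Schaap and R. van de Weygaert. Continuous fields and discrete
samples: reconstruction through Delaunay tessellations. {\em Astron. Astrophys.},
363:L29--L32, 2000.

\bibitem{Sous} T. Sousbie. The persistent cosmic web and its filamentary structure
I. Theory and implementation. {\em Mon. Not. R. Astron. Soc.}, 414:350--383, 2011.

\bibitem{Tal} M. Talagrand. On Russo's approximate zero-one law. {\em Ann.
Probab.}, 22:1576--1587, 1994.

\end{thebibliography}

\end{document}
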